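\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{{\rm E}}
\renewcommand{\P}{{\rm P}}
\newcommand{\e}{{\rm e}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\wE}{\widetilde E}
\newcommand{\proof}{\noindent{\it Proof}}
\newcommand{\qed}{\hfill$\blacksquare$\par\medskip}
\newcommand{\step}[2]{\par\smallskip\noindent#1\enspace{\it #2}\enspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}
\title{\bf Intermediate spaces for Gaussian probabilities without local convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\mu$ be a centered Gaussian Radon probability, in the sense of Bernstein, on a real Hausdorff topological vector space $E$, which need not be locally convex, metrizable or complete. We show that a Banach space of full measure lies between $E$ and the Cameron--Martin space, with both embeddings compact. If $E$ is complete and metrizable, this space can be taken reflexive and with a Schauder basis. If either assumption is dropped, a separable choice may not exist. We also show that every Brownian motion in a commutative Polish group is, in law, a continuous homomorphic image of a Brownian motion in a Banach space. Finally, we construct a quasi-Banach space carrying symmetric stable laws of every index $\alpha>0$, none of which charges a continuously embedded Banach space. The positive results use the solution of Talagrand's convexity problem by Hua, Song and Tudose.
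\end{abstract}

\noindent{\it AMS 2020 subject classification:} 60B11, 46A16, 60B15, 60F10
\smallskip

\noindent{\it Key words and phrases:} Gaussian probabilities, Banach supports, non locally convex spaces, stable laws.

\section{Introduction}
Brownian paths are H\"older continuous of every order less than $\frac12$. The corresponding H\"older spaces therefore carry the Wiener measure, and they lie, with compact embeddings, between the continuous paths and the Cameron--Martin space. Baldi \cite[Theorem 1.1]{baldi} showed that a separable ``intermediate'' Banach space of this kind exists for any centered Gaussian probability on a separable Banach space. Zheng and Selk \cite{zs} extended the existence of intermediate spaces to separable Fr\'echet spaces. As they observe, one can also use the fact that any Radon probability on a Fr\'echet space lives on a compactly embedded separable reflexive space \cite[Theorem 3.6.5]{bog}.

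All these results concern spaces in which compact sets have compact closed convex hulls. In an incomplete space this property may fail. In a space such as $L^r([0,1])$, $0\le r<1$, the convex hull of a compact set may even be unbounded, and there is no nonzero continuous linear functional from which to build a covariance. We show that intermediate spaces exist nevertheless.

We use Bernstein's definition, which does not involve the dual. A Radon probability $\mu$ on a topological vector space $E$ is {\it centered Gaussian} if it is symmetric and $X+Y$ is independent of $X-Y$, where $X,Y$ are independent with law $\mu$. On a locally convex space this is the usual notion. Fernique's definition, the rotation invariance of $\mu\otimes\mu$, obviously implies it. The {\it Cameron--Martin space} $\cH$ is the set of the $h\in E$ such that the law of $X+h$ is equivalent to $\mu$. If $D$ is the corresponding density, we put $|h|_\cH^2=\log\int D^2\,d\mu$. For a Banach space $E$ this is the reproducing kernel Hilbert space with its usual norm.

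\begin{theorem}\label{main}
Let $E$ be a real Hausdorff topological vector space and $\mu$ a centered Gaussian Radon probability on $E$. Then $\cH$ is a separable Hilbert space, and there is a Banach space $\wE$, with $\cH\subset\wE\subset E$, having the following properties.
\begin{itemize}
\item[a)] $\mu(\wE)=1$.
\item[b)] The closed unit ball of $\wE$ is a compact metrizable subset of $E$, and the embedding $\cH\hookrightarrow\wE$ is compact.
\end{itemize}
If $E$ is complete and metrizable, one can require in addition:
\begin{itemize}
\item[c)] $\wE$ is separable and reflexive. It has a Schauder basis which is an orthonormal basis of $\cH$ and whose coordinate functionals are independent and $N(0,1)$ under $\mu$.
\end{itemize}
\end{theorem}

In \S\ref{sec-ld} we deduce exponential tightness and the large deviation principle in the same generality. The theorem is proved in \S\ref{sec-main}. In \S\ref{sec-comm} we show that neither completeness nor metrizability can be omitted in c), and we give a version for Brownian motions in commutative Polish groups. We also show there that the theorem fails for symmetric stable laws of every index, even for the index $2$.

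The proof has three ingredients. The first is a series expansion of $\mu$, obtained without continuous functionals. Such expansions are classical in locally convex spaces, where almost sure convergence and the existence of large metrizable compact sets go back to Tsirelson (see \cite[Chapter 3]{bog}). For metric linear spaces see Byczkowski and Inglot \cite{bi}. Tsirelson \cite{tsi} proved that Brownian motions in separable complete metric linear spaces are Gaussian processes. Lemma \ref{lem-linear} below is a counterpart of his result for arbitrary spaces, which we derive from a theorem of Schoenberg.

The second ingredient, and the source of all our convex sets, is the finite dimensional theorem of Hua, Song and Tudose \cite{hst}. It was sharpened by Mazhar \cite{maz} and by Ercan \cite{ercan}, who also carried it over to separable Banach spaces and to $\R^\N$ (Theorem 14.16 and Corollary 14.18 there). For locally convex $E$, a compact convex set of positive measure can be obtained quickly from these results. The third ingredient is a continuity argument, based on Talagrand's description of bounded Gaussian processes, which replaces duality. For c) we use instead a decomposition into blocks, as in Gross \cite{gross} and Baldi \cite{baldi}.

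\section{Motivation: exponential tightness and large deviations}\label{sec-ld}
Let $\xi=(\xi_n)_n$ be a sequence of independent $N(0,1)$ r.v.'s and let $\gamma$ be its law on $\R^\N$. We leave aside the elementary case $\dim\cH<\infty$. The proof of Theorem \ref{main} produces a Banach space $F$, with $\ell_2\subset F\subset\R^\N$ and $\gamma(F)=1$, whose closed unit ball $C$ is compact in $\R^\N$. It also produces a linear map $J:F\to E$ such that
\begin{itemize}
\item $J$ is continuous on every multiple of $C$ for the product topology;
\item $J\xi$ has law $\mu$, and $J$ maps $\ell_2$ isometrically onto $\cH$.
\end{itemize}

The argument of \cite[\S2]{baldi} then applies. By Fernique's theorem \cite{fer}, $c=\E\exp(\rho\|\xi\|_F^2)$ is finite for some $\rho>0$, whence
\begin{equation}\label{eq-et}
\P\bigl(\ep X\notin RJ(C)\bigr)\le\P(\ep\xi\notin RC)\le c\,\e^{-\rho R^2/\ep^2}.
\end{equation}
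Thus the laws of $\ep X$ are exponentially tight, and the compact sets involved are convex and metrizable.

It follows that {\it under the assumptions of Theorem \ref{main}, the laws of $\ep X$ satisfy the large deviation principle with speed $\ep^2$ and good rate function $\frac12|h|_\cH^2$, equal to $+\infty$ outside $\cH$}. Indeed, this is classical for $\ep\xi$ in $\R^\N$, with $\ell_2$ in place of $\cH$. If $A\subset E$ is closed, then $J^{-1}(A)\cap RC$ is closed in $\R^\N$. If $A$ is open, then $J^{-1}(A)\cap RC$ is the trace on $RC$ of an open subset of $\R^\N$. Both bounds now follow from \eqref{eq-et} as $R\to\infty$. The level sets are compact, being the images under $J$ of closed balls of $\ell_2$.

\section{Proof of the main result}\label{sec-main}
Joint laws on $E^n$ are always Radon, and $\mu^n$ is the Radon product. Fubini's theorem holds for Borel functions, and $L^2(\mu^2)=L^2(\mu)\otimes L^2(\mu)$; see \cite[\S7.6]{bog2}. Let $\cP$ be the directed set of the bounded continuous functions $p:E\to\R^+$ such that
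$$
p(0)=0,\qquad p(x+y)\le p(x)+p(y),\qquad p(tx)\le p(x)\quad\text{for }|t|\le1 .
$$
These functions generate the topology of $E$. A Radon probability is determined by the integrals of the functions that are Lipschitz for some $p\in\cP$. Since compact sets are bounded,
\begin{equation}\label{eq-line}
\text{if $x,2x,3x,\dots$ all lie in one compact set, then $x=0$.}
\end{equation}

We write $|\cdot|$ for the Euclidean norm, $\gamma_n$ for the standard Gaussian law on $\R^n$, $c_{00}=\bigcup_n\R^n$ for the finitely supported sequences, and $P_n$ for the projection of $\R^\N$ onto $\R^n$. We shall use the following three theorems.
\begin{itemize}
\item[(A)] (Hua, Song and Tudose \cite[Corollary 1.3]{hst}.) If $A\subset\R^n$ is closed and $\gamma_n(A)>\frac56$, then $4(A+A+A)$ contains a symmetric convex body of $\gamma_n$-measure at least $\frac12$.
\item[(B)] (Talagrand \cite[Theorem 2]{tal}.) If $T\subset\ell_2$ is countable and $\E\sup_{t\in T}|\langle t,\xi\rangle|<\infty$, then $T$ lies in the closed convex hull of a sequence $(t_k)_k\subset\ell_2$ with $\sup_k|t_k|\sqrt{\log(k+1)}<\infty$.
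\item[(C)] (Schoenberg \cite{sch}.) If $\psi$ is continuous on $[-1,1]$ and $\psi(\langle u,v\rangle)$ is a positive semidefinite kernel on the unit sphere of every $\R^n$, then $\psi(\rho)=\sum_{k\ge0}a_k\rho^k$ with $a_k\ge0$.
\end{itemize}
Moreover there is a universal $\kappa$ such that, for every seminorm $N$ on $\R^n$ with $\gamma_n(N\le1)\ge\frac12$,
\begin{equation}\label{eq-kappa}
\int N^2\,d\gamma_n\le\kappa^2,\qquad N(a)\le\kappa|a| .
\end{equation}
For the first inequality see \cite[\S3.1]{lt}. The second follows from it by Jensen's inequality, conditioning on the component along $a$.

The role of the dual will be played by the space $E'_\mu$ of the $g\in L^2(\mu)$ such that
\begin{equation}\label{eq-linear}
g(aX+bY)=ag(X)+bg(Y)\quad\text{a.s., whenever }a^2+b^2=1 .
\end{equation}

\proof\ of Theorem \ref{main}. We use four lemmas, whose proofs are given afterwards and do not depend on the theorem. By Lemmas \ref{lem-linear} and \ref{lem-series}, $E'_\mu$ is a separable Gaussian Hilbert space isometric to $\cH$. Let $(g_n)_n$ be an orthonormal basis of $E'_\mu$ and $(e_n)_n$ the corresponding basis of $\cH$. Put $\xi_n=g_n(X)$ and $Ja=\sum_na_ne_n$ for $a\in c_{00}$. By Lemma \ref{lem-series}, for every compact $K\subset E$ and every $p\in\cP$,
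\begin{equation}\label{eq-series}
\P(2JP_n\xi\in K+K)\ge2\mu(K)-1,\qquad p(X-JP_n\xi)\to0\ \text{ in probability.}
\end{equation}
If the basis is finite, then $\mu$ is the law of $\sum\xi_ne_n$ and we take $\wE=\cH$. From now on the basis is infinite.

\step{a)}{First step: a seminorm that controls $J$.}
Fix a compact set $K$ with $\mu(K)>\frac{11}{12}$, and let $L=2(K+\dots+K)$, with six summands. This set is compact. By \eqref{eq-series} we can apply (A) to $\{a\in\R^n:2Ja\in K+K\}$. We obtain a norm $N_n$ on $\R^n$ which satisfies \eqref{eq-kappa} and whose unit ball is mapped by $J$ into $L$.

The $N_n$ are $\kappa$-Lipschitz, so a subsequence converges pointwise on $c_{00}$ to a seminorm $N\le\kappa|\cdot|$. For $m\le n$, Jensen's inequality gives $\E N_n(P_m\xi)\le\E N_n(P_n\xi)\le\kappa$. Hence
\begin{equation}\label{eq-N}
\sup_m\E N(P_m\xi)\le\kappa,\qquad Ja\in L\ \text{ whenever $a\in c_{00}$ and $N(a)<1$.}
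\end{equation}

\step{b)}{Second step: construction of $F$.}
Extend $N$ to $\ell_2$ by continuity and write $N(a)=\sup_{t\in T}|\langle t,a\rangle|$ with $T\subset\ell_2$ countable. Considering finite subsets of $T$, we get $\E\sup_{t\in T}|\langle t,\xi\rangle|\le\kappa$ from \eqref{eq-N}. Let $(t_k)_k$ be given by (B). Cut $t_k$ into consecutive finite blocks, the $j$-th having norm at most $4^{1-j}|t_k|$. This gives
$$
t_k=\sum_{j\ge1}2^{-j}t_{k,j},\qquad t_{k,j}\in c_{00},\qquad|t_{k,j}|\le2^{2-j}|t_k| .
$$
The Gaussian tail bound and a union bound give $\E\sup_k|\langle t_{k,j},\xi\rangle|=O(2^{-j})$. Arrange the $t_{k,j}$ in a single sequence $(u_l)_l$ and put $q(a)=\sup_l|\langle u_l,a\rangle|$ for $a\in\R^\N$. Then
$$
u_l\in c_{00},\qquad|u_l|\to0,\qquad N\le q\ \text{ on }c_{00},\qquad\E q(\xi)<\infty .
$$
By \eqref{eq-N}, \eqref{eq-line} and the linear independence of the $e_n$, $q$ is a norm on $c_{00}$. Define
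$$
\|a\|_F=\sup_nq(P_na),\qquad F=\{a\in\R^\N:\|a\|_F<\infty\}.
$$
The unit ball $C$ of $F$ is closed in $\R^\N$, and each coordinate is bounded on it. So $C$ is compact in $\R^\N$ and $F$ is a Banach space. The sequence $q(P_n\xi)$ is a submartingale with expectations at most $\E q(\xi)$. It is therefore a.s.\ bounded, that is, $\gamma(F)=1$. Finally $\ell_2\subset F$, and this embedding is compact, because
$$
\|a-P_ma\|_F\le|a|\,\sup_l|u_l-P_mu_l|
$$
and the supremum tends to $0$ as $m\to\infty$.

\step{c)}{Third step: extension of $J$ to $F$.}
We claim that
\begin{equation}\label{eq-claim}
a^i\in c_{00},\quad\sup_iq(a^i)<\infty,\quad a^i\to0\text{ in }\R^\N\quad\Longrightarrow\quad Ja^i\to0\text{ in }E .
\end{equation}
We may assume $q(a^i)\le\frac12$. Then $Ja^i\in L$, and it suffices to show that every cluster point $y$ of $(Ja^i)_i$ is $0$.

For fixed $b\in c_{00}$ we have $\langle u_l,b\rangle\to0$ as $l\to\infty$. For fixed $l$ we have $\langle u_l,a^i\rangle\to0$ as $i\to\infty$. Consequently
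$$
\limsup_{i\to\infty}q(b+a^i)\le\max\{q(b),\tfrac12\}.
$$
Given $m\ge1$ and a neighborhood $U$ of $0$, we can thus choose successively $i_1<\dots<i_m$ with $Ja^{i_k}\in y+U$ for all $k$ and $q(a^{i_1}+\dots+a^{i_m})<1$. By \eqref{eq-N}, the set $my+U+\dots+U$, with $m$ copies of $U$, meets $L$. As $U$ is arbitrary and $L$ is closed, $my\in L$. This holds for every $m$, so $y=0$ by \eqref{eq-line}. The claim is proved.

For $a\in F$, the sequence $(JP_na)_n$ is Cauchy by \eqref{eq-claim} and stays in a multiple of $L$. Hence it converges, and its limit $Ja$ is linear in $a$. Let $a^i\to a$ coordinatewise within a multiple of $C$. If $p(J(a^i-a))>\delta>0$ along a subsequence, for some $p\in\cP$, then $p(JP_{n_i}(a^i-a))>\delta$ for suitable $n_i$, contradicting \eqref{eq-claim}. So $J$ is continuous on the multiples of $C$.

\step{d)}{Fourth step: proof of assertions a) and b).}
By the previous step the law of $J\xi$ is Radon. By \eqref{eq-series}, $p(X-J\xi)=0$ a.s.\ for each $p\in\cP$, so this law is $\mu$. Let $\wE=J(F)$, with the norm of the Banach space $F/\ker J$. Its closed unit ball is $J(C)$, which is compact and metrizable, being a continuous Hausdorff image of a compact metric space. We have $\mu(\wE)\ge\gamma(F)=1$. By Lemma \ref{lem-series}, $J$ maps $\ell_2$ isometrically onto $\cH$. Thus $\cH\hookrightarrow\wE$ factors through the compact embedding $\ell_2\hookrightarrow F$.

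\step{e)}{Last step: proof of assertion c).}
Let $E$ be complete and metrizable. By \eqref{eq-series}, Lemma \ref{lem-blocks} applies and gives a space $B$ and a continuous linear map $J:B\to E$ with $J\xi=X$ a.s. With the quotient norm, $E_1=J(B)$ is a separable Banach space whose closed balls are compact in $E$. Its Borel sets are therefore Borel in $E$, and $\mu$ is a centered Gaussian probability on $E_1$. The space $\cH$ is unchanged if $E$ is replaced by $E_1$, since $E_1+h$ is disjoint from $E_1$ for $h\notin E_1$.

We now repeat the construction in $E_1$, in order to make $J$ injective. The dual $E_1'$ is dense in $E'_\mu$, because an element of the Gaussian space $E'_\mu$ orthogonal to $E_1'$ is independent of all Borel sets. So we can take $g_n\in E_1'$. In the notation of Lemma \ref{lem-series}, $g_m(e_n)=\int g_m\,d\mu_{g_n}=\delta_{mn}$. The new map $J:B\to E_1$ given by Lemma \ref{lem-blocks} thus satisfies $g_m(Ja)=a_m$. Hence $\wE=J(B)$ is an isometric copy of $B$, and a), b), c) follow from the properties of $B$.\qed

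\begin{lem}\label{lem-rot}
For every $n$, the measure $\mu^n$ is invariant under the action on $E^n$ of the orthogonal $n\times n$ matrices.
\end{lem}
\proof. The orthogonal matrices preserving $\mu^n$ form a group $\mathcal O_n$ which contains the signed permutations. It is closed, by dominated convergence.

Let $X_1,\dots,X_4$ be independent with law $\mu$. The four vectors $X_1\pm X_2$, $X_3\pm X_4$ are independent with law $\mu*\mu$. Any two of them are distributed as $(X+Y,X-Y)$, so their half sum and half difference are independent with law $\mu$. Therefore
$$
\frac12\begin{pmatrix}1&1&1&1\\1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{pmatrix}\in\mathcal O_4 .
$$
For a unit vector $w$ let $s_w(x)=x-2\langle x,w\rangle w$. Changing the signs of the first row and of the first column turns the matrix above into $s_w$ with $w=\frac12(1,1,1,1)$.

Call a subspace of $\R^5$ good if $s_w\in\mathcal O_5$ for all its unit vectors $w$. If $s_u,s_v\in\mathcal O_5$ and the angle $\theta$ between $u$ and $v$ is an irrational multiple of $\pi$, then the plane they span is good, since the powers of $s_us_v$ are dense in its rotations. This applies to $u=\frac12(1,1,1,1,0)$ and $v=\frac12(0,1,1,1,1)$, because $2\cos\theta=\frac32$ is not an algebraic integer.

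Next, let $V$ be good with $\dim V\ge2$, and let $s_e\in\mathcal O_5$ with $e\notin V^\perp$. A dense set of unit vectors of $V$ make with $e$ an angle that is an irrational multiple of $\pi$. Hence $V+\R e$ is good. Adding in this way the first two coordinate vectors to the plane of $u$ and $v$, we see that $\mathcal O_2$ contains all reflections. Reflections acting on two coordinates generate the orthogonal group in every dimension $n\ge2$.\qed

\begin{lem}\label{lem-linear}
$E'_\mu$ is a closed space of centered Gaussian r.v.'s, and it generates the Borel $\sigma$-algebra of $E$ up to null sets.
\end{lem}
\proof. For $|\rho|\le1$ put $T_\rho f(x)=\E f(\rho x+\sqrt{1-\rho^2}\,Y)$. By Lemma \ref{lem-rot} these operators are self-adjoint contractions of $L^2(\mu)$, and $T_\rho T_{\rho'}=T_{\rho\rho'}$. They are strongly continuous in $\rho$, as one checks on the dense set of bounded continuous functions. For independent $X_i$ with law $\mu$ and unit vectors $u,v\in\R^n$, the same lemma gives
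$$
\E\Bigl[f\Bigl(\sum u_iX_i\Bigr)f\Bigl(\sum v_iX_i\Bigr)\Bigr]=\langle T_{\langle u,v\rangle}f,f\rangle .
$$
So (C) yields $\langle T_\rho f,f\rangle=\sum_ka_k(f)\rho^k$ on $[-1,1]$, with $a_k(f)\ge0$. Write $T_{\e^{-t}}=\e^{-tA}$. By uniqueness of Laplace transforms, all spectral measures of $A$ are carried by $\{0,1,2,\dots\}$. Thus
$$
L^2(\mu)=\bigoplus_{k\ge0}V_k,\qquad T_\rho=\rho^k\ \text{ on }V_k\quad(0<\rho\le1).
$$
Letting $\rho\to0$ shows that $V_0$ consists of the constants.

If $g\in V_1$, then $\langle T_\rho g,g\rangle=\rho\|g\|_2^2$ on all of $[-1,1]$. Expanding the square gives $\E|g(aX+bY)-ag(X)-bg(Y)|^2=0$ for $a^2+b^2=1$. Conversely, \eqref{eq-linear} implies $\E g(X)=0$ and $T_\rho g=\rho g$. Hence $E'_\mu=V_1$. For $g\in V_1$ the r.v.'s $g(X)$ and $(g(X)+g(Y))/\sqrt2$ have the same law, which is Gaussian by the central limit theorem.

Let $M\subset L^2(\mu)$ consist of the functions that are measurable with respect to the $\sigma$-algebra generated by $V_1$. By \eqref{eq-linear}, $M$ is invariant under $T_\rho$, so the projection onto $M$ commutes with $T_\rho$. Suppose $M\ne L^2(\mu)$. Let $k\ge2$ be minimal with $V_k\not\subset M$, and pick $f\ne0$ in $V_k\cap M^\perp$.

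The map $(x,y)\mapsto(x+y,x-y)/\sqrt2$ induces a unitary involution of $L^2(\mu^2)$. It commutes with $T_\rho\otimes T_\rho$, and it preserves $M\otimes M$ by \eqref{eq-linear}. Therefore $\tilde f(x,y)=f((x+y)/\sqrt2)$ belongs to $\bigoplus_{i+j=k}V_i\otimes V_j$ and is orthogonal to $M\otimes M$. By minimality of $k$, its components with $0<i<k$ vanish. The other two are found by integrating out one variable:
$$
\tilde f(x,y)=2^{-k/2}\bigl(f(x)+f(y)\bigr).
$$
Taking norms gives $\|f\|_2^2=2^{1-k}\|f\|_2^2$, a contradiction.\qed

For $g\in E'_\mu$ let $D_g=\exp(g-\frac12\|g\|_2^2)$ and $\mu_g=D_g\,\mu$.

\begin{lem}\label{lem-series}
For each $g\in E'_\mu$ there is a unique $h_g\in E$ such that $X+h_g$ has law $\mu_g$. The space $E'_\mu$ is separable, and $g\mapsto h_g$ is a linear isometry onto $\cH$. If $(g_n)_n$ is an orthonormal basis of $E'_\mu$ and $e_n=h_{g_n}$, then \eqref{eq-series} holds, and $\sum_n\langle g,g_n\rangle e_n$ converges to $h_g$ in $E$.
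\end{lem}
\proof. {\it Existence of $h_g$.} For $a^2+b^2=1$, \eqref{eq-linear} gives
$$
D_g(x)D_{g'}(y)=D_{ag+bg'}(ax+by)\,D_{ag'-bg}(ay-bx)\qquad\mu^2\text{-a.e.}
$$
By Lemma \ref{lem-rot}, if $Z,Z'$ are independent with laws $\mu_g,\mu_{g'}$, then
\begin{equation}\label{eq-tilt}
aZ+bZ'\ \text{ has law }\mu_{ag+bg'} .
\end{equation}
For $0<\ep<1$ let $W_\ep,W'_\ep,Y$ be independent, with $W_\ep/\ep$ and $W'_\ep/\ep$ of law $\mu_{g/\ep}$. By \eqref{eq-tilt}, $W_\ep+\sqrt{1-\ep^2}\,Y$ has law $\mu_g$, and $W_\ep-W_\ep'$ is distributed as $\sqrt2\,\ep X$.

Choose a compact $K$ with $\mu(K),\mu_g(K)>\frac34$. Then $W_\ep$ lies in the compact set $K'=K-[0,1]K$ with probability greater than $\frac12$. Given $p\in\cP$ and $n\ge1$, take $\ep<\frac1n$ with $\E p(W_\ep-W'_\ep)<\frac1{2n}$. By Fubini's theorem there is $x_{p,n}\in K'$ with $\E p(W_\ep-x_{p,n})<\frac1n$. If $f$ is $1$-Lipschitz for some $p_0\le p$, then
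$$
\Bigl|\int f\,d\mu_g-\E f(x_{p,n}+Y)\Bigr|\le\frac1n+\E p_0(Y/n).
$$
So any cluster point of the net $(x_{p,n})$ can serve as $h_g$.

If $\mu$ is invariant under translation by $h$, then $mh\in K-K$ for all $m$, and $h=0$ by \eqref{eq-line}. This gives uniqueness. By \eqref{eq-tilt}, $h_{ag+bg'}=ah_g+bh_{g'}$ for $a^2+b^2=1$. Taking $g'=0$ yields homogeneity, and additivity follows. Clearly $h_g=0$ only if $g=0$.

{\it Separability.} Let $(g_\iota)_\iota$ be an orthonormal family. For fixed $m$ the functions $D_{mg_\iota}-1$ are orthogonal. By Bessel's inequality, $\mu_{mg_\iota}(K)=\mu(K)$ for all but countably many $\iota$. This equality implies $mh_{g_\iota}\in K-K$. If the family were uncountable, some $\iota$ would satisfy it for all $m$, contradicting \eqref{eq-line}.

{\it Proof of \eqref{eq-series}.} As $\mu_{g+g'}$ is the translate of $\mu_g$ by $h_{g'}$, we have $D_{g+g'}(x)=D_g(x-h_{g'})D_{g'}(x)$ a.e. Equivalently,
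\begin{equation}\label{eq-shift}
g(x+h_{g'})=g(x)+\langle g,g'\rangle\qquad\mu\text{-a.e.}
\end{equation}
Put $R_n(x)=x-\sum_{i\le n}g_i(x)e_i$. The law of $(P_n\xi,R_n(X))$ is Radon, by Lusin's theorem. For $g$ in the span of $g_1,\dots,g_n$, \eqref{eq-shift} gives $R_n(X+h_g)=R_n(X)$ a.s. Hence
$$
\E[f(R_n(X))D_g(X)]=\E f(R_n(X))
$$
for every bounded Borel $f$. Since exponentials are total in $L^2(\gamma_n)$, $R_n(X)$ is independent of $P_n\xi$. It is also symmetric, the $g_i$ being odd.

Let $X^{(n)}=JP_n\xi-R_n(X)$. Then $(P_n\xi,X^{(n)})$ has the same law as $(P_n\xi,X)$. The first part of \eqref{eq-series} follows from $2JP_n\xi=X+X^{(n)}$.

For a Borel set $A$, the r.v.'s $1_A(X)$ and $1_A(X^{(n)})$ are at the same $L^2$ distance from $\P(X\in A\mid P_n\xi)$. This distance tends to $0$, by Lemma \ref{lem-linear} and martingale convergence. So $\P(X\in A,\,X^{(n)}\notin A)\to0$. Covering a compact set of large measure by finitely many sets of small $p$-diameter, we find that $p(X-X^{(n)})\to0$ in probability. Since $X-X^{(n)}=2R_n(X)$, this proves the second part.

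{\it Identification of $\cH$.} Clearly $h_g\in\cH$ and $|h_g|_\cH=\|g\|_2$. Conversely, let $h\in\cH$. The laws of $(X+h,Y)$ and $(X,Y+h)$ are equivalent to $\mu^2$, so \eqref{eq-linear} with $a=b$ gives
$$
g_n(X+h)+g_n(Y)=g_n(X)+g_n(Y+h)\quad\text{a.s.}
$$
Thus $g_n(X+h)-g_n(X)$ is a.s.\ a constant $a_n$. The translate of $\gamma$ by $(a_n)_n$ is equivalent to $\gamma$, so $(a_n)_n\in\ell_2$. Moreover
$$
h-\sum_{i\le n}a_ie_i=R_n(X+h)-R_n(X)\quad\text{a.s.}
$$
By \eqref{eq-series} and the equivalence of the laws of $X+h$ and $X$, it follows that $h=\sum_ia_ie_i$ in $E$. Let $g=\sum_ia_ig_i$. By \eqref{eq-shift}, the same argument applied to $h_g$ gives the same series. Hence $h=h_g$.\qed

We state the last lemma for groups, in view of Theorem \ref{th-group}.

\begin{lem}\label{lem-blocks}
Let $G$ be a commutative group, complete for an invariant metric. Let $J:c_{00}\to G$ be a homomorphism, continuous on each $\R^n$, such that $JP_n\xi$ converges in probability. Then there is a reflexive Banach space $B\subset\R^\N$ with the following properties.
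\begin{itemize}
\item[i)] The unit vectors form a Schauder basis, the closed balls are compact in $\R^\N$, $\gamma(B)=1$, and $\ell_2$ embeds compactly in $B$.
\item[ii)] $Ja=\lim_nJP_na$ exists for all $a\in B$. It defines a homomorphism which is continuous on balls for the product topology.
\end{itemize}
\end{lem}
\proof. Let $d(x)$ be the distance from $x$ to $0$. Choose $0=n_0<n_1<\cdots$ so that $Q_k=P_{n_{k+1}}-P_{n_k}$ satisfies $\P(d(JQ_k\xi)\le4^{-k})>\frac56$ for $k\ge1$. By (A), the range of $Q_k$ carries a norm $N_k$ which satisfies \eqref{eq-kappa} and on whose unit ball $d(Ja)\le12\cdot4^{-k}$. Splitting $a$ into equal parts, we get
$$
d(Ja)\le12\cdot4^{-k}\bigl(1+N_k(a)\bigr)
$$
on the range of $Q_k$. For $N_0$ take any norm satisfying \eqref{eq-kappa}. Put
$$
M_k(a)=\max_nN_k(P_nQ_ka),\qquad\|a\|_B^2=\sum_{k\ge0}4^{-k}M_k(a)^2 ,
$$
and let $B$ be the set where this norm is finite. As an $\ell_2$-sum of finite dimensional spaces, $B$ is reflexive and its closed balls are compact in $\R^\N$. The $P_n$ are contractions and $c_{00}$ is dense, so the unit vectors form a basis. Doob's inequality gives $\E M_k(\xi)^2\le4\kappa^2$, whence $\gamma(B)=1$. The bound $\|a-P_{n_k}a\|_B\le\kappa2^{-k}|a|$ completes the proof of i).

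Finally, for $k\ge1$ and every $n$,
$$
d(JP_nQ_ka)\le12\bigl(4^{-k}+2^{-k}\|a\|_B\bigr).
$$
So the continuous maps $JP_n$ converge uniformly on balls, which gives ii).\qed

\section{Remarks and complements}\label{sec-comm}
\begin{rem}\rm
Neither assumption in c) of Theorem \ref{main} can be dropped, even for locally convex spaces. Let $E=\ell_\infty$, with either the topology of coordinatewise convergence, which is metrizable, or that of uniform convergence on the compact subsets of $\ell_1$, which is complete. The two topologies agree on the closed balls of the sup norm and make them compact and metrizable. So the law $\mu$ of $(\xi_n/\sqrt{\log(n+1)})_n$ is a centered Gaussian Radon probability for both.

Every ball of radius $1$ for the sup norm is $\mu$-null. This follows from the second Borel--Cantelli lemma, since
$$
\sum_n\inf_{y\in\R}\P\bigl(|\xi_n-y|>\sqrt{\log(n+1)}\bigr)=\infty .
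$$
By the closed graph theorem, a separable Banach space continuously embedded in $E$ is separable for the sup norm. It is therefore $\mu$-null.
\end{rem}

\begin{rem}\rm
The space $\wE$ of assertions a) and b) can be placed inside any given Borel additive subgroup of full measure. Indeed, we can choose the set $K$ of the first step inside this subgroup, and $\frac12J(C)\subset L$ by \eqref{eq-N}.
\end{rem}

\begin{rem}\rm
The method also works without scalar multiplication. A Brownian motion in a topological group is a process that starts at the identity and has continuous paths and stationary independent increments; a drift is allowed. Tsirelson \cite{tsi} showed that in a commutative Polish group such a process is a {\it measurable} function of countably many real Brownian motions. We show that this function can be taken to be a {\it continuous homomorphism} defined on a Banach space.
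\end{rem}

\begin{theorem}\label{th-group}
Let $(X_t)_{t\ge0}$ be a Brownian motion in a commutative Polish group $G$. There are a separable reflexive Banach space $\widetilde B$, a Brownian motion $W$ in $\widetilde B$, and a continuous homomorphism $\pi:\widetilde B\to G$ mapping closed balls onto compact sets, such that $(\pi(W_t))_t$ has the same law as $(X_t)_t$.
\end{theorem}
\proof. We use the following result of Tsirelson \cite[Theorem 1.8 and \S5]{tsi}. There is an at most countable family $\beta=(\beta^i)_i$ of independent standard real Brownian motions such that $(X,\beta)$ has stationary independent increments and, for every $t$, $X_t=\Phi_t(\beta_t)$ a.s.\ for some Borel map $\Phi_t$. Adding independent components if necessary, we assume that $\beta$ takes values in $\R^\N$.

Let $\nu_t$ be the law of $\beta_t$. For $s,t>0$ we have
$$
\Phi_{s+t}(x+y)=\Phi_s(x)+\Phi_t(y)\qquad\nu_s\otimes\nu_t\text{-a.e.}
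$$
For $a\in c_{00}$ we may replace $(x,y)$ by $(x+a,y)$ and by $(x,y+a)$. This gives
$$
\Phi_s(x+a)-\Phi_s(x)=\Phi_t(y+a)-\Phi_t(y)\quad\text{a.e.}
$$
So both sides are a.e.\ equal to a constant $Ja$, which does not depend on $s,t$. The map $J$ is additive. It is continuous on each $\R^n$, by Lusin's theorem and the continuity in variation of Gaussian shifts.

Let $x,y$ be independent with law $\nu_{1/2}$, so that $x-y$ has law $\gamma$. The vector $z_n=y+P_n(x-y)$ has law $\nu_{1/2}$ and tends to $x$. By Lusin's theorem, $\Phi_{1/2}(z_n)\to\Phi_{1/2}(x)$ in probability. The law of $(y,P_n(x-y))$ is absolutely continuous with respect to $\nu_{1/2}\otimes\gamma_n$, and therefore
$$
JP_n(x-y)=\Phi_{1/2}(z_n)-\Phi_{1/2}(y)\quad\text{a.s.}
$$
Thus $JP_n\xi$ converges in probability. Since $G$ has a complete invariant metric, Lemma \ref{lem-blocks} extends $J$ to a continuous homomorphism $B\to G$.

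The map $\Phi_t-J$ is $\nu_t$-a.e.\ invariant under every shift from $c_{00}$. By Kolmogorov's zero--one law it is a.e.\ a constant $m(t)$. As $\E\|\beta_t-\beta_s\|_B^4=c|t-s|^2$, the process $\beta$ has a continuous version in $B$. Hence $m(t)=X_t-J\beta_t$ is continuous and additive in $t\ge0$, and it extends to a continuous homomorphism $\R\to G$. Take $\widetilde B=\R\oplus B$ with the maximum norm, $W_t=(t,\beta_t)$ and $\pi(t,a)=m(t)+Ja$.\qed

\begin{rem}\rm
On a Fr\'echet space every Radon probability has a Banach support. In our setting the Gaussian assumption is essential. Call a symmetric law {\it $\alpha$-stable} if, for independent $Z,Z'$ with this law and $a,b>0$, the vector $aZ+bZ'$ is distributed as $(a^\alpha+b^\alpha)^{1/\alpha}Z$. The case $\alpha=2$ of the next theorem shows that $2$-stability cannot replace Bernstein's condition in Theorem \ref{main}. The theorem also gives nondegenerate stable laws of index $\alpha>2$, which do not exist on locally convex spaces. Recall that an $r$-Banach space is complete for a quasi-norm satisfying $\|x+y\|^r\le\|x\|^r+\|y\|^r$.
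\end{rem}

\begin{theorem}\label{th-stable}
For every $0<r<1$ there is a separable $r$-Banach space $E$ which carries, for every $\alpha\in(0,\infty)$, a symmetric $\alpha$-stable probability vanishing on all closed bounded convex sets. In particular, every Banach space continuously embedded in $E$ is null for this probability.
\end{theorem}
\proof. We define the quasi-norm by prescribing atoms, a standard device (see \cite{kpr}), and obtain the laws as LePage series (see \cite[\S5.1]{lt}).

\step{a)}{The space.}
For $j\ge1$ choose integers $k_j$ with $k_j^{1-r}>j2^{j+1}$. Then choose $1=w_0<w_1<\cdots$ with
\begin{equation}\label{eq-w}
w_j\ge4jk_j,\qquad2^{j+1}(2/w_j)^{1-r}\le1/w_{j-1}.
\end{equation}
Put $n_j=\lceil\e^{w_{j+1}}\rceil$ and take integers $m_j\ge\max\{jk_j,2^jn_j^2\}$. Let $T=\prod_{j\ge1}\{1,\dots,m_j\}$, with the product $\lambda$ of the uniform laws. A {\it $j$-cell} is a subset of $T$ obtained by fixing the first $j$ coordinates. Among the finitely supported real measures on $T$ we single out, for $j\ge0$, the atoms
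\begin{itemize}
\item of type $A_j$: $2^j(\delta_t-\delta_{t'})$, with $t,t'$ in the same $j$-cell;
\item of type $B_j$: $w_j^{-1}\sum_{t\in S}a_t\delta_t$, where $|a_t|\le1$ and $S$ meets each $j$-cell at most once.
\end{itemize}
Let $\|x\|^r$ be the infimum of $\sum|c_i|^r$ over the finite representations $x=\sum c_ix_i$ by atoms $x_i$. Factor out the null vectors and let $E$ be the completion. The map $t\mapsto\delta_t$ is continuous, so $E$ is separable.

\step{b)}{Convex hulls are large.}
Let $t_1,\dots,t_{k_j}$ lie in one $(j-1)$-cell $\Delta_0$ and in distinct $j$-cells. We claim that $y=(jk_j)^{-1}\sum_i\delta_{t_i}$ satisfies $\|y\|\ge1$.

Otherwise $y=\sum c_ix_i$ with $\sum|c_i|^r\le1$. Let $z_l$ be the sum of the terms whose atoms are of type $B_{l'}$ with $l'\ge l$. Let $b_l$ be the maximum of $|z_l(\Delta')|$ over the $l$-cells $\Delta'$. For an $(l-1)$-cell $\Delta$ put $[u]_\Delta=\sum|u(\Delta')|^r$, the sum being over the $l$-cells $\Delta'\subset\Delta$.

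This functional is subadditive. It vanishes on atoms of type $A_i$ with $i\ge l$, and it is at most $2^l$ on atoms of type $A_i$ or $B_i$ with $i<l$. Hence
\begin{equation}\label{eq-cell}
[y-z_l]_\Delta\le2^l .
\end{equation}
For $l>j$ we have $[y]_\Delta\le1$. So $[z_l]_\Delta\le2^{l+1}$, and $|z_l(\Delta)|\le2^{l+1}b_l^{1-r}$. The difference $z_{l-1}-z_l$ involves only atoms of type $B_{l-1}$, and $\sum|c_i|\le1$. Therefore
$$
b_{l-1}\le1/w_{l-1}+2^{l+1}b_l^{1-r}\qquad(l>j).
$$
Since $b_l=0$ for large $l$, backward induction and \eqref{eq-w} give $b_j\le2/w_j\le(2jk_j)^{-1}$. But then $[y-z_j]_{\Delta_0}\ge k_j(2jk_j)^{-r}>2^j$, contradicting \eqref{eq-cell}. The claim is proved.

If $A\subset T$ is Borel and $\lambda(A)>1/j$, then inside some $(j-1)$-cell the set $A$ meets at least $m_j/j\ge k_j$ different $j$-cells. By the claim, some average of points $\delta_t$, $t\in A$, has quasi-norm at least $j$. Thus
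\begin{equation}\label{eq-unb}
\lambda(A)>0\quad\Longrightarrow\quad\text{the convex hull of $\{\delta_t:t\in A\}$ is unbounded.}
\end{equation}

\step{c)}{Random sums are small.}
Let $\tau_1,\tau_2,\dots$ be independent with law $\lambda$. The probability that two of $\tau_1,\dots,\tau_{n_j}$ share a $j$-cell is at most $2^{-j}$, so a.s.\ this happens for finitely many $j$ only. Given a large $n$, let $n_{j-1}<n\le n_j$. The atoms of type $B_j$ show that a.s., for all large $n$,
$$
\sup_{|a_i|\le1}\Bigl\|\sum_{i\le n}a_i\delta_{\tau_i}\Bigr\|\le w_j\le\log n .
$$
Let $(\Gamma_i)_i$ be the arrival times of a Poisson process of rate $1$ and $(\eta_i)_i$ independent symmetric signs, the three sequences being independent. Put
$$
Z=\sum_{i\ge1}\eta_i\Gamma_i^{-1/\alpha}\delta_{\tau_i}.
$$
A.s., the subsums with indices in $(2^{n-1},2^n]$ have quasi-norm $O(n2^{-n/\alpha})$, uniformly. So the series converges a.s. By scaling and superposition of Poisson processes, $Z$ is symmetric $\alpha$-stable.

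\step{d)}{Conclusion.}
Suppose that $Z$ charges a closed bounded convex set. The closed symmetric convex hull $D$ of this set is still bounded, and $V=\bigcup_nnD$ is a Borel subspace with $\theta=\P(Z\in V)>0$.

We recall the classical zero--one argument (see \cite{fer} and \cite{dk}). The events $\{Z\notin V,\ Z+aZ'\in V\}$, $a>0$, are pairwise disjoint, and each has probability $\theta-\theta^2$. Hence $\theta=1$.

Add to the Poisson process $\{(\Gamma_i,\eta_i,\tau_i)\}$ an independent point $(\Gamma,\eta,\tau)$ with independent components, where $\Gamma$ is uniform on $[0,1]$, $\eta$ is a symmetric sign and $\tau$ has law $\lambda$. The law of the new process is absolutely continuous with respect to that of the old one, the density being the number of arrivals in $[0,1]$. So $Z+\eta\Gamma^{-1/\alpha}\delta_\tau\in V$ a.s., and therefore $\delta_\tau\in V$ a.s. Then $\lambda\{t:\delta_t\in nD\}>0$ for some $n$, contradicting \eqref{eq-unb}.\qed

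\end{document}
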